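# Action-Manipulation Attacks Against Concave Bandits: An Optimal Defense Without a Cost Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an action-manipulation attack, an adversary sees the action chosen by a bandit algorithm and replaces it before the reward is drawn. Worst-case defenses against such adversaries need an upper bound on the attack cost, and with three or more discrete arms this need cannot be avoided. We show that it disappears when the action set is convex, the mean reward is concave and the noise variance is known. One deterministic algorithm, told nothing about the number $C$ of manipulated rounds, has regret $\tilde O(T^{3/4}+\sqrt{CT})$ for every bounded concave reward. Its regret is $\tilde O(\sqrt T+C)$ if the reward is smooth and strongly concave with an interior maximizer. Both rates are optimal. More generally, we determine the price of resisting hijacking for each individual reward function, in terms of the thickness of its near-optimal sets. We also prove that no comparable defense exists against reward manipulation, or when only a sub-Gaussian bound on the noise is known.

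**Index Terms:** Stochastic bandits, bandit convex optimization, action-manipulation attack, unknown attack cost.

## I. Introduction

A bandit algorithm achieves low regret by rarely trying actions that look bad. An attacker who sees the chosen action can exploit this, because making the best action look bad requires tampering with only a few rounds. Reward-manipulation attacks of this kind are developed in [1], [2]. Liu and Lai [3] introduce action manipulation, in which the attacker can only replace one action by another, and show that logarithmic cost is still enough to hijack UCB. Their defense, MOUCB, has regret $O(\max\{\log T,A\})$ when it is given a valid bound $A$ on the attack cost. A user rarely has such a bound.

The bound can be dropped if the adversary must act before seeing the action [4], [5]. Against adversaries who see the action, the optimal linear bandit algorithms use it [6]–[8], and [6], [7] prove that an algorithm with attack-free regret $R$ can be driven to linear regret at cost $O(R)$. The same obstacle arises for action manipulation. If three arms have means $(1/2,1,0)$ and arm 2 is always redirected to arm 3, the user sees a legitimate instance with means $(1/2,0,0)$. Known ways around the obstacle rely on diverse contexts [6], rely on verified rewards [9], or accept linear regret [10]. For concave rewards, regret $\tilde O(\sqrt T)$ is achievable without attacks [11]. The perturbations allowed in [12] must have a bounded total along every action sequence, which excludes the attacks studied here.

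In this paper, we give a defense against action manipulation for all concave bandits, with no bound on the cost. The attacker moves before the noise is drawn, so changing some of the pulls of an action raises the variance of its rewards. A variance test therefore limits the bias that can go unnoticed. Concavity then turns measurements near one action into an upper bound on the reward of every action.

We first use an attack to find out what such a defense must pay. Call a user *resilient* if hijacking it requires attacking a nearly constant fraction of the rounds. Let $\omega_f(\tau)$ be, roughly, the least loss at which one can play a whole neighborhood of radius $\tau$. We show that under attacks of cost $C$, a resilient user must pay about
$$W_f(T,C)=\max_{t\le T}\ t\,\omega_f\Big(\sqrt{(C+\sqrt t)/t}\Big)$$
on the reward function $f$. This holds for each $f$ separately.

We then design a resilient algorithm that matches this bound without knowing $\omega_f$, up to an additive $\sqrt T+C$ and factors polynomial in the dimension and $\log T$. If $f$ has quadratic growth, it does so for all $C$ at once. For arbitrary $f$, it does so for all $C\le T^{1/3}$, or at any one cost chosen in advance. In the worst case over $f$ it is optimal for all $C$ at once.

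Several ingredients come from earlier work. Our estimate for a single action is a counterpart of the confidence intervals of Wang, Chai and Gao [13] for a Gaussian mean with an unknown fraction of shifted samples. Dynamic watermarking [14] uses variance tests to expose tampering in control systems. We use the radial reformulation of concave maximization [15], [16], cutting planes built from noisy function values [11], [17], [18], and moment matching [19].

Section II sets up the model. Section III presents the attack and the lower bounds, and Section IV presents the defense. Section V works out examples, and Section VI concludes. All proofs are in the appendices.

## II. Model

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$. The action set $\mathcal X$ is compact and convex with $\mathbb B\subseteq\mathcal X\subseteq d\mathbb B$. By John's theorem, any convex body takes this form after an affine map. The unknown mean reward $f:\mathcal X\to[-1,1]$ is continuous and concave. Write $f^*=f(x^*)=\max f$ and $\Delta(x)=f^*-f(x)$.

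There are $T\ge4$ rounds. In round $t$ the user chooses $x_t\in\mathcal X$. The attacker, who knows $f$, the algorithm, the past and $x_t$, chooses $x_t^0\in\mathcal X$. The user observes only
$$r_t=f(x_t^0)+\xi_t .$$
Conditionally on the past, $x_t$ and $x_t^0$, the noise satisfies
$$\mathbb E\,\xi_t=0,\qquad \mathbb E\,\xi_t^2=\sigma^2,\qquad \mathbb E\,e^{\lambda\xi_t}\le e^{\lambda^2}\quad(\lambda\in\mathbb R).$$
The user knows the variance $\sigma^2$. This is more than the sub-Gaussian bound assumed in the analysis of [3], and Section III-C shows that such a bound alone is not enough.

As in [3], the attack cost is the number of rounds with $x_t^0\ne x_t$, and the regret is $R(t)=\sum_{s\le t}\Delta(x_s^0)$. For $0<\beta\le1/100$, a user is **$\beta$-resilient at time $t$** if $\mathbb E R(t)\le t/20$ for every $f$, every admissible noise and every attack of cost at most $\beta t$.

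Let $\Diamond$ be the convex hull of $\pm e_1,\dots,\pm e_d$. For $0<\tau\le1$, define $\mathcal X_\tau=\{x:x+\tau\Diamond\subseteq\mathcal X\}$ and
$$f_\tau(x)=\min_{i,\pm}f(x\pm\tau e_i)=\min_{x+\tau\Diamond}f,\qquad \omega_f(\tau)=f^*-\max_{\mathcal X_\tau}f_\tau .$$
The function $f_\tau$ is concave and $\omega_f$ is nondecreasing. Evaluating $f_\tau$ at $(1-\tau)x^*$ gives $\omega_f(\tau)\le2\tau$. Finally, set
$$\tau(t,C)=\min\Big\{1,\sqrt{(C+\sqrt t)/t}\Big\},\qquad W_f(T,C)=\max_{1\le t\le T}t\,\omega_f(\tau(t,C)).$$
For every $f$,
$$W_f(T,C)\le2\big(T^{3/4}+\sqrt{CT}\big).\tag{1}$$

We say that $f$ has *quadratic growth* $\alpha>0$ if $\Delta(x)\ge\alpha\|x-x^*\|^2$ on $\mathcal X$. This forces $\alpha\le2$. The symbol $\mathrm{poly}$ denotes a factor bounded by a fixed polynomial in $d$ and $\log T$, and $\tilde O$ hides such factors.

## III. Attack on Resilient Users and Cost Analysis

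In this section the noise is $\mathcal N=\mathcal N(0,1)$. We fix a nonconstant concave $f$ with $|f|\le1/20$, which leaves room to perturb it within the model. Let $J=f(\mathcal X)$, and let $\kappa$ be the length of this interval.

### A. Attack strategy

A user with low regret on $f$ spends most rounds in a thin set. The next lemma gives a second reward function that is close to $f$ on that set and much larger elsewhere.

**Lemma 1.** *If $\omega_f(\tau)>0$, there is a continuous concave $\tilde f=f+u$ with $[-1/5,1/5]\subseteq\tilde f(\mathcal X)\subseteq[-1,1]$ and*
$$|u(x)|\le d\tau\big(1+2\Delta(x)/\omega_f(\tau)\big)\qquad(x\in\mathcal X).$$

*Proof.* See Appendix A.

When the true reward is $\tilde f$, the attacker imitates $f$. Fix $\zeta\in(0,1/10]$. If the user chooses $x$, write $\mu=f(x)$ and $u=u(x)$.

- If $|u|\ge\zeta$, the attacker redirects to an action of mean $\mu$.
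- If $|u|<\zeta$, the attacker randomizes so that the mean of the executed action has law
$$G=\frac{\zeta}{\zeta+|u|}\,\delta_{\mu+u}+\frac{|u|}{\zeta+|u|}\,\delta_{\mu-\zeta\,\mathrm{sgn}(u)}.\tag{2}$$

The first atom in (2) corresponds to leaving the action alone. In both cases the reward has mean $\mu$, and the probability of an attack is at most $|u|/\zeta$.

### B. Cost analysis

This strategy inflates the variance slightly. The next lemma bounds how visible the inflation is. It also shows that a much cheaper attack on $f$ itself can account for it.

**Lemma 2.** *Let $\mu\in J$ and $|u|<\zeta\le1/10$.*

*(a) $\mathrm{KL}(G*\mathcal N\,\|\,\delta_\mu*\mathcal N)\le\zeta^3|u|$.*

*(b) Let $k\ge2$ be an integer and $\zeta\le\kappa/(3k^{5/2})$. There are finitely supported nonnegative measures $\nu_+,\nu_-$ on $J$, of common mass $\pi\le3k^5\zeta|u|/\kappa^2\le1/3$, such that*
$$\mathrm{TV}\Big(\frac{G+\nu_-}{1+\pi}*\mathcal N,\ \frac{\delta_\mu+\nu_+}{1+\pi}*\mathcal N\Big)\le\frac1{\sqrt{k!}} .$$

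*Proof.* See Appendix B.

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. If a user is $\beta$-resilient at a time $t\ge4$, then for every $C\ge0$ some attack on $f$ of cost at most $C$ forces*
$$\mathbb E R(t)\ge\frac t4\,\omega_f\Big(\frac{c\beta\kappa}{d\log^3t}\,\tau(t,C)\Big).$$

**Corollary 1.** *Suppose a user is $\beta$-resilient at all times in $[t_0,T]$, for an integer $t_0\ge4$. For an integer $0\le C\le T$, let $R^*$ be the supremum of its expected regret on $f$ over attacks of cost at most $C$. Then $R^*\ge\kappa C$, and with $Q=d\log^3T/(c\beta\kappa)$,*
$$W_f(T,C)+C\le\frac{17Q^4}{\kappa}\,(R^*+t_0).$$

*Proof.* See Appendix C for both results.

The user in these statements may be tailored to both $f$ and $C$. Only resilience is required of it.

### C. Defenses fail against reward manipulation or unknown variance

**Theorem 2.** *Change the model in either of two ways.*

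1. *The attacker sees the reward and may replace it, at unit cost per round.*
2. *The condition $\mathbb E\xi_t^2=\sigma^2$ is dropped.*

*Then a user who is $\beta$-resilient at time $t$ has $\mathbb E R(t)\ge\frac t4\omega_f(\beta/(2000d))$ on $f$ with no attack, for some admissible noise.*

*Proof.* See Appendix C.

For fixed $\beta$, this is linear regret whenever $f$ has a unique maximizer. The defense in the next section therefore separates action manipulation from reward manipulation.

## IV. Robust Algorithm and Regret Analysis

### A. Robust bandit algorithm

We call the algorithm variance-tested radial search (VTRS). It accepts an optional integer $A\ge0$, a guess of the attack cost. The default is $A=0$, and the guess need not be valid. Set
$$\Lambda=(c_1dT)^4,\qquad L=\log\Lambda,\qquad \eta=\frac{c_2}{d^3L^4},\qquad M=\lceil c_3L\rceil .$$
Here $c_2$ is a small absolute constant, and $c_1,c_3$ are large absolute constants chosen after it. Phase $k\ge1$ uses
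$$\tau_k=2^{-k},\qquad \gamma_k=\tau_k^2,\qquad m_k=A+M/\gamma_k,\qquad n_k=m_k/\gamma_k .$$
We omit the index within a phase. The phase starts from a point $a\in\mathcal X_{2\tau}$ and tries to maximize $f_\tau$. It has three components.

**Probe.** To probe $x$ with *floor* $\varphi$, pull $x$ up to $n$ times. *Abandon* the probe as soon as the running sum of $\varphi-r_i$ exceeds $3m$. If the probe is not abandoned, let $\bar r$ be the sample mean. Raise an *alarm* if
$$\sum_{i=1}^n(r_i-\bar r)^2-n\sigma^2>8m,\tag{3}$$
and otherwise output $\bar r$.

**Line search.** Given a baseline $b$ and a vector $y$, a step $s>0$ is tested as follows.

1. If $a+(1+\eta)sy\notin\mathcal X_\tau$, reject $s$.
2. Otherwise probe the $2d$ points $a+sy\pm\tau e_i$ with floor $b-9\gamma$. If any probe is abandoned, reject $s$ and mark it *unconfirmed*.
3. If none is abandoned, accept $s$ when all outputs are at least $b+s$, and reject it otherwise.

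Start from the untested endpoints $s_-=1/\Lambda$ and $s_+=\Lambda$. Repeatedly test $\sqrt{s_-s_+}$, which replaces $s_-$ if accepted and $s_+$ if rejected. Stop when $s_+/s_-\le1+\eta\gamma/2$. If the final $s_+$ is unconfirmed, raise an alarm. Otherwise return $\hat q(y)=1/s_-$.

**SEARCH.** This procedure, given by Lemma 4 below, minimizes a convex function from values with small relative error.

> **Algorithm 1: VTRS**
>
> 1. Set $k=1$ and $a=0$.
> 2. Probe the points $a\pm2\tau e_i$ with floor $-\infty$. Let $b$ be the smallest output minus $16\gamma/\eta$.
> 3. Run SEARCH on the ball $(3d/\gamma)\mathbb B$, answering each query by a line search.
> 4. Among all pairs $(s,y)$ accepted in this phase, take one with the largest $s$ and replace $a$ by $a+sy$. If there is none, keep $a$.
> 5. Increase $k$ by one and go to step 2.
>
> Any alarm sends the algorithm back to step 1 at once.

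The floor keeps the user from lingering at poor actions. However, an attacker can cause an abandonment cheaply, so the final answer of a line search is never allowed to rest on one.

The analysis compares the undetected bias with the drop of $f_\tau$ around $a$. If the bias is much smaller than the drop, the line searches are accurate and the phase succeeds. Otherwise $f_\tau$ is nearly flat around $a$, and concavity shows that $a$ was already nearly optimal. The user does not need to know which case holds.

### B. Regret analysis

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which every probe has the following properties. Let $c$ be the number of its attacked rounds.*

*(a) If $c\le m$, it raises no alarm. If also $f(x)\ge\varphi$, it is not abandoned.*

*(b) If $c\le n/4$ and it outputs $\bar r$, then $|\bar r-f(x)|\le8\tau\sqrt{\max\{c,m\}/n}$.*

*(c) Its regret is at most $n(f^*-\varphi)_++6m$.*

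*Proof.* See Appendix D.

**Lemma 4.** *Let $\mathcal K_0$ be a ball of radius at most $\Lambda$. There is a deterministic procedure SEARCH that makes $O(d^5L^6)$ queries $y\in\mathcal K_0$, whatever answers $\hat q(y)\in[1/\Lambda,\Lambda]$ it receives, and has the following property. Suppose that:*

- *$q\ge1/\Lambda$ is convex and $\Lambda$-Lipschitz on $\mathbb R^d$;*
- *$\mathcal K_0$ contains the unit ball around a minimizer of $q$;*
- *every answer satisfies $|\log\hat q(y)-\log q(y)|\le4\eta$.*

*Then the smallest answer is at most $1.02\min q$.*

*Proof.* See Appendix E.

A *run* lasts from a visit to step 1 until the next alarm. Within a run, let $a_k$ be the point produced by phase $k$, with $a_0=0$ and $\tau_0=1$. Let $c^{(k)}$ be the number of attacks in phase $k$, and put
$$D_k=f^*-f_{\tau_k}(a_k),\qquad g_k=\sqrt{\max\{c^{(k)},m_k\}/n_k}.$$
The phase is *quiet* if $c^{(k)}\le m_k$. Set $h_k=0$ for a quiet phase and $h_k=g_k$ otherwise.

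**Lemma 5.** *On $\mathcal E$ the following hold.*

*(a) A quiet phase raises no alarm.*

*(b) A phase completed without an alarm satisfies*
$$D_k\le D_{k-1}/32+2\omega_f(\tau_k)+\mathrm{poly}\cdot(\gamma_k+h_k).$$
*Under quadratic growth $\alpha$, one may replace $h_k$ by $h_k^2/\alpha$.*

*(c) The regret of any phase, completed or not, is at most $\mathrm{poly}\cdot(n_kD_{k-1}+m_k+c^{(k)})$.*

*Proof.* See Appendix F.

These lemmas give our main result.

**Theorem 3.** *For every $f$ and every attacker, with probability at least $1-1/T$, VTRS satisfies the following for all $t\le T$. If $C$ is the attack cost up to time $t$ and $\bar C=\max\{A,C\}$, then*
$$R(t)\le\mathrm{poly}\cdot\Big(W_f(t,\bar C)+\sqrt t+\bar C+H\Big),\qquad H=\min\{\sqrt{Ct},\,C^{3/2}\}.$$
*One may take $H=0$ if $C\le A$, and $H=C/\alpha$ under quadratic growth $\alpha$. In particular, for $A=0$ and every concave $f$,*
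$$R(T)\le\mathrm{poly}\cdot\big(T^{3/4}+\sqrt{CT}\big).$$

**Corollary 2.** *There is $P=\mathrm{poly}$ such that VTRS is $(1/P)$-resilient at all times in $[P(A+1),T]$. Take any other user with this property, and let $f$, $C$ and $R^*$ be as in Corollary 1. Under every attack of cost at most $C$, the expected regret of VTRS on $f$ is at most*
$$\mathrm{poly}\cdot\kappa^{-6}\,(R^*+\sqrt T)$$
*if $A=C$, or if $A=0$ and $C\le T^{1/3}$. If $f$ has quadratic growth $\alpha$ and $A=0$, the bound holds for every $C$, with an additional factor $1/\alpha$.*

*Proof.* See Appendix G for both results.

The chosen actions satisfy $\sum_t\Delta(x_t)\le R(T)+2C$. Hence forcing VTRS with $A=0$ to choose actions with a constant gap in a constant fraction of the rounds costs at least $T/\mathrm{poly}$.

## V. Examples

Take $A=0$ and $C\le T$. In the first two rows, $x^*$ is an interior point. Constants may depend on $f$.

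| Reward function | $\omega_f(\tau)$ | Regret of VTRS, up to poly |
|---|---|---|
| Smooth and strongly concave | $\asymp\tau^2$ | $\sqrt T+C$ |
| $\Delta(x)\asymp\lVert x-x^*\rVert^p$, $1\le p\le2$ | $\asymp\tau^p$ | $T^{1-p/4}+T^{1-p/2}C^{p/2}$ |
| Nonconstant affine | $\asymp\tau$ | $T^{3/4}+\sqrt{CT}$ |

In the first two rows, the upper bound on $\omega_f$ comes from evaluating $f_\tau$ at $x^*$ for small $\tau$. The lower bound holds because one of $x\pm\tau e_1$ is at distance at least $\tau$ from $x^*$. Both rows have quadratic growth. In the last row, $\tau\|\nabla f\|_\infty\le\omega_f(\tau)\le2\tau$. This row includes the $K$-armed bandit in which a pull may be split among the arms, so that $\mathcal X$ is a simplex.

The same algorithm achieves every row. For $|f|\le1/20$, Corollary 1 shows that no equally resilient user improves any row by more than a poly factor, at any value of $C$. In the first row, not knowing $C$ costs nothing in rate, since $\sqrt T$ is the minimax regret without attacks [20] and any user can be made to lose $\kappa C$.

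## VI. Conclusion

Concave bandits with known noise variance can be defended against action manipulation without a bound on the attack cost. The price of the defense on a given reward function is governed by $\omega_f$. Two questions remain open. Our polynomial factors in $d$ and $\log T$ are large, and we have not tried to optimize them or the running time. Also, for rewards without quadratic growth and unknown $C>T^{1/3}$, we have proved optimality only in the worst case over $f$.

## Appendix A: Proof of Lemma 1

Write $\omega=\omega_f(\tau)$ and $Z=\{x:\Delta(x)\le\omega/2\}$. By the definition of $\omega_f$, the convex body $Z$ contains no ball of radius $\tau$. Its John ellipsoid therefore has a semi-axis shorter than $\tau$, in some unit direction $e$. Since $Z$ lies in the $d$-fold dilate of this ellipsoid, $|\langle e,x-x^*\rangle|\le2d\tau$ on $Z$.

If $x\notin Z$, concavity gives $x^*+\frac{\omega}{2\Delta(x)}(x-x^*)\in Z$. Thus, on all of $\mathcal X$,
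$$|\langle e,x-x^*\rangle|\le2d\tau\,(1+2\Delta(x)/\omega).$$

Let $\ell(x)=\langle e,x-x^*\rangle/\max_{z\in\mathcal X}|\langle e,z-x^*\rangle|$. The denominator is at least 1 because $\mathbb B\subseteq\mathcal X$. Choose the sign of $e$ so that $\max\ell=1$, and set
$$u=\min\{\ell/2,\ 1-3\ell/2\}.$$
This function is concave and satisfies $|u|\le|\ell|/2\le1/2$. It equals $1/4$ where $\ell=1/2$ and $-1/2$ where $\ell=1$. All claims now follow from $|f|\le1/20$ and continuity. ∎

## Appendix B: Proof of Lemma 2

Let $\phi$ be the standard normal density. If a signed measure with bounded support has moments $M_j$, the Hermite expansion shows that its convolution with $\mathcal N$ has a density $\psi$ with
$$\int\psi^2/\phi=\sum_{j\ge0}M_j^2/j!.\tag{4}$$

(a) Apply (4) to $G-\delta_\mu$, with the origin moved to $\mu$. Then $M_0=M_1=0$ and $|M_j|\le M_2=\zeta|u|$ for $j\ge2$. Hence $\mathrm{KL}\le\chi^2\le\zeta^2u^2\le\zeta^3|u|$.

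(b) We use three classical facts [21]. Let $p$ be a polynomial of degree at most $k$.

- The Lagrange polynomials $\ell_0,\dots,\ell_k$ at the Chebyshev nodes $y_0,\dots,y_k$ of $J$ satisfy $\sum_j|\ell_j|\le k$ on $J$.
- By Markov's inequality, $\max_J|p'|\le(2k^2/\kappa)\max_J|p|$.
- Within distance $\kappa/(2k^2)$ of $J$, we have $|p|\le T_k(1+k^{-2})\max_J|p|\le3\max_J|p|$, where $T_k$ is the Chebyshev polynomial.

Put $v_j=\int\ell_j\,d(G-\delta_\mu)$, and let $\nu_\pm$ be the positive and negative parts of $\sum_jv_j\delta_{y_j}$. By interpolation, $\nu_+-\nu_-$ and $G-\delta_\mu$ have the same moments of orders $0,\dots,k$. In particular, $\nu_+$ and $\nu_-$ have a common mass $\pi$.

Take $p=\sum_j\mathrm{sgn}(v_j)\ell_j$. The law $G$ has mean $\mu$ and variance $\zeta|u|$, and it is supported within $\zeta\le\kappa/(2k^2)$ of $J$. Taylor's theorem gives
$$2\pi=\int p\,d(G-\delta_\mu)\le\tfrac12\,\zeta|u|\cdot3\cdot\frac{4k^4}{\kappa^2}\cdot k,$$
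which is the bound on $\pi$.

The two mixing laws in the statement are supported in $[-1,1]$ and share their first $k$ moments. By (4) and Cauchy–Schwarz, the total variation distance is at most $\frac12(\sum_{j>k}4/j!)^{1/2}\le1/\sqrt{k!}$. ∎

## Appendix C: Proofs of Theorem 1, Corollary 1 and Theorem 2

**Theorem 1.** Let $k=O(\log t)$ be the least integer with $k!\ge100t^2$. Set
$$\zeta=\frac{t^{-1/4}}{10}\ \text{ if }C\le\sqrt t,\qquad \zeta=\frac{\kappa}{3k^{5/2}}\sqrt{\frac{\min\{C,t\}}t}\ \text{ otherwise}.$$
Put $B=\beta t$, $U=B\zeta/20$ and $\tau=U/(20dt)$. Then $\tau\ge c\beta\kappa\,\tau(t,C)/(d\log^3t)$ for an absolute $c$, so it suffices to force regret $t\omega_f(\tau)/4$. We may assume $\omega_f(\tau)>0$. Take $\tilde f=f+u$ from Lemma 1.

We compare two worlds. In both, the attacker is active in round $s$ only if $\sum_{j\le s}|u(x_j)|\le U$.

- In world 1, the reward function is $f$ and there is no attack.
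- In world 2, the reward function is $\tilde f$ and the attacker follows Section III-A.

If $C>\sqrt t$, we modify the active rounds with $|u|<\zeta$. The executed mean then has law $(\delta_\mu+\nu_+)/(1+\pi)$ in world 1 and $(G+\nu_-)/(1+\pi)$ in world 2. Every required mean lies in the range of the relevant reward function, so these are action-manipulation attacks.

*Cost.* The sum of $\pi$ over the active rounds is at most $3k^5\zeta U/\kappa^2=\beta\min\{C,t\}/60$. The sum of $|u|/\zeta$ is at most $B/20$. The expected costs are thus at most $C/10$ in world 1 and $B/10$ in world 2. By Markov's inequality, truncating the attacks at costs $C$ and $B$ changes each trajectory with probability at most $1/10$.

*Indistinguishability.* The event $E=\{\sum_{s\le t}|u(x_s)|\le U\}$ is determined by the user's internal randomness and the rewards of the active rounds. Before truncation, its probabilities in the two worlds differ by at most $1/10$. For $C\le\sqrt t$, this follows from Lemma 2(a), the chain rule and Pinsker's inequality, since the total divergence is at most $\zeta^3U\le1/50$. For $C>\sqrt t$, it follows by coupling round by round with Lemma 2(b).

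*Regret.* Suppose that $\mathbb E R(t)<t\omega_f(\tau)/4$ in the truncated world 1. There each action is left alone with conditional probability at least $1/2$, so $\mathbb E\sum_s\Delta(x_s)\le t\omega_f(\tau)/2$. Lemma 1 gives
$$\mathbb E\sum_s|u(x_s)|\le2d\tau t=U/10.$$
Hence $E$ has probability at least $0.9$ in the truncated world 1, and at least $0.6$ in the truncated world 2. On $E$, the regret in the latter world is at least
$$t(1/5-1/20)-U-2B\ge0.12\,t.$$
Its expectation therefore exceeds $t/20$, which contradicts resilience. ∎

**Corollary 1.** Redirecting $C$ rounds to a minimizer of $f$ gives $R^*\ge\kappa C$. Let $t$ attain the maximum in $W=W_f(T,C)$, so that $W\le2t$. Let $t'=\lfloor t/Q^4\rfloor$.

- If $t'<t_0$, then $W\le2Q^4t_0$.
- If $t'\ge t_0$ and $\tau(t',C)=1$, then $t'\le2C$, so $W\le8Q^4C$.
- Otherwise $\tau(t',C)\ge Q\,\tau(t,C)$. Theorem 1 at time $t'$ then gives $R^*\ge t'\omega_f(\tau(t,C))/4\ge W/(8Q^4)$.

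In all cases $W\le8Q^4(R^*+t_0+C)$. The claim follows from $C\le R^*/\kappa$. ∎

**Theorem 2.** Repeat the proof of Theorem 1 with $U=B/100$, $\tau=U/(20dt)$ and no attack in world 1.

For change 1, the attacker in world 2 uses a maximal coupling to turn the reward law $\mathcal N(\mu+u,1)$ into $\mathcal N(\mu,1)$. The reward changes with probability at most $|u|$.

For change 2, the attacker in world 2 uses (2) with $\zeta=1/10$ for every $u$, and so attacks with probability at most $10|u|$. In world 1, let the noise at action $x$ be $G*\mathcal N$ shifted by $-\mu$. It has mean zero, and it satisfies the sub-Gaussian condition by Hoeffding's lemma.

In both cases the two worlds have identical reward laws in the active rounds, and the expected cost is at most $B/10$. The regret step is unchanged. ∎

## Appendix D: Proof of Lemma 3

Within a probe of $x$, write $r_i=f(x)+z_i+\xi_i$ and $Z=\sum_iz_i^2$. The shift $z_i=f(x_i^0)-f(x)$ is fixed before $\xi_i$ is drawn, satisfies $|z_i|\le2$, and vanishes in all but $c$ rounds. Let $\mathcal E$ be the event that
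$$\max_j\Big|\sum_{i\le j}\xi_i\Big|\le m,\qquad\Big|\sum_{i\le n}\xi_i^2-n\sigma^2\Big|\le m,\qquad\Big|\sum_{i\le n}z_i\xi_i\Big|\le\frac Z8+m,$$
where the first inequality is required for all probes and the other two for probes with $n$ pulls.

Condition on the start of a probe, and note that $m\ge m^2/n\ge M$. The first inequality fails with probability at most $2e^{-M/4}$, by the sub-Gaussian maximal inequality. The second fails with probability $2e^{-\Omega(M)}$, by Bernstein's inequality for martingales. The third fails with probability at most $2e^{-M/8}$, because $\exp(\pm\frac18\sum z_i\xi_i-\frac1{64}\sum z_i^2)$ is a supermartingale. There are at most $T$ probes, so $\mathbb P(\mathcal E)\ge1-1/T$ for large $c_3$.

The statistic in (3) is
$$S=\sum_i(z_i+\xi_i)^2-n\sigma^2-\frac1n\Big(\sum_i(z_i+\xi_i)\Big)^2 .$$

(a) On $\mathcal E$, we have $S\le\frac54Z+3m\le5c+3m\le8m$. If $f(x)\ge\varphi$, every running sum of $\varphi-r_i$ is at most $2c+m\le3m$.

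(b) We have $(\sum z_i)^2\le cZ$ and $c,m\le n/4$. Therefore
$$S\ge\tfrac34Z-3m-\frac{2cZ+2m^2}n\ge\frac Z4-4m .$$
Passing the test forces $Z\le48m$. Hence $|\bar r-f(x)|\le(\sqrt{48cm}+m)/n$, and the claim follows from $m/n=\tau^2$.

(c) Before the last pull, the running sum of $\varphi-r_i$ is at most $3m$, so the running sum of $\varphi-f(x_i^0)$ is at most $4m$. The last pull adds regret at most 2. ∎

## Appendix E: Proof of Lemma 4

A convex body $\mathcal K$ is isotropic if its uniform distribution has mean zero and identity covariance. Such a body satisfies $\mathbb B\subseteq\mathcal K\subseteq(d+1)\mathbb B$ [22]. Moreover, every halfspace containing a point of norm at most $1/10$ contains at least a fraction $1/e-1/10>1/4$ of its volume [23].

SEARCH maintains a convex body $\mathcal K$, initially $\mathcal K_0$. In each iteration, choose affine coordinates in which $\mathcal K$ is isotropic. Put $\lambda=200L$, $\varepsilon=\sqrt\eta$ and
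$$\Phi(y)=\log\hat q(y)-\lambda\|y\|^2 .$$
Start at $y=0$, and move to a neighbor $y\pm\varepsilon e_i$ whenever this raises $\Phi$ by more than $\eta$. Answers are stored, so no point is queried twice. Since $|\log\hat q|\le L$, there are at most $2L/\eta$ moves, and $\|y\|\le1/10$ throughout. All queries therefore lie in $\mathcal K$.

At the final $y$, discard $\{x\in\mathcal K:\langle y,x-y\rangle>0\}$, which is at least a quarter of the volume. If $y=0$, discard all of $\mathcal K$ and stop. SEARCH performs $O(dL)$ iterations, and so makes $O(d^2L^2/\eta)=O(d^5L^6)$ queries.

Now assume the hypotheses on $q$. At the final $y$ of an iteration,
$$\log\frac{q(y\pm\varepsilon e_i)}{q(y)}\le\pm2\lambda\varepsilon y_i+(\lambda+9)\varepsilon^2 .$$
The right side has absolute value at most $\lambda\varepsilon\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\frac{q(y\pm\varepsilon e_i)}{q(y)}-1\le\pm2\lambda\varepsilon y_i+2\lambda^2\varepsilon^2 .$$
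Any subgradient $p$ of $q$ at $y$ satisfies $\pm\varepsilon p_i\le q(y\pm\varepsilon e_i)-q(y)$. Using both signs gives $|p_i/q(y)-2\lambda y_i|\le2\lambda^2\varepsilon$. For $x\in\mathcal K$ we have $\|x-y\|_1\le3d^{3/2}$, so
$$q(x)\ge q(y)\big(1+2\lambda\langle y,x-y\rangle-6d^{3/2}\lambda^2\varepsilon\big).$$
For small $c_2$, every discarded point thus has $q(x)\ge0.995\,q(y)$.

In the original coordinates, $q\le1.005\min q$ on the ball of radius $1/(200\Lambda^2)$ around the minimizer. Comparing volumes shows that some point of this ball is discarded within $O(dL)$ iterations. The corresponding $y$ satisfies $\hat q(y)\le e^{4\eta}(1.005/0.995)\min q\le1.02\min q$. ∎

## Appendix F: Proof of Lemma 5

Every phase that begins has $16^{k-1}\le T$, so $1/\gamma\le4\sqrt T$. A line search therefore tests $O(L)$ steps, and a phase contains at most $\mathrm{poly}$ probes.

If $c^{(k)}>n/4$, the phase is not quiet and $g>1/2$. Then (b) follows from $D_k\le2$, and (c) follows because each probe has regret at most $2n\le8c^{(k)}$.

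Assume from now on that $c^{(k)}\le n/4$. By Lemma 3(b), every output has error at most $w=8\tau g\le8g^2\le2$. Write $a=a_{k-1}$ and $\Gamma=16\gamma/\eta$. Once step 2 is complete,
$$|b+\Gamma-f_{2\tau}(a)|\le w.\tag{5}$$
Define $F(z)=f_\tau(a+z)-b$. We will use that $f_\tau\ge f_{2\tau}(a)$ on $a+\tau\Diamond\subseteq\mathcal X_\tau$.

**Part (c).** A probe in step 2 has regret at most $nD_{k-1}+2c^{(k)}$. By Lemma 3(c) and (5), any later probe has regret at most $n(D_{k-1}+w+\Gamma+9\gamma)+6m$. The claim follows from $n\gamma=m$ and $nw\le8(m+c^{(k)})$.

**Part (b) when $F(0)\ge w/\eta$.** Define
$$s(y)=\max\{s\ge0:\ a+sy\in\mathcal X_\tau,\ F(sy)\ge s\},\qquad q(y)=1/s(y).$$
By (5), $F\ge-\eta F(0)$ on $\tau\Diamond$, so concavity gives $F>0$ on $(\tau/2)\Diamond$. The hypograph of $F$ is thus a convex set with the origin in its interior, and $q(y)$ is its gauge at $(y,1)$. The gauge is sublinear and is at most $2/\tau$ at $(\pm e_i,0)$. Hence $q$ is convex and $(2\sqrt d/\tau)$-Lipschitz, with $q(0)=1/F(0)\le1/\gamma$.

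If $z^*$ maximizes $F$, then $\min q=1/\max F$. The minimum is attained at $z^*/\max F$, which has norm at most $2d/\gamma$. Also, by (5),
$$\max F\le D_{k-1}+w+\Gamma\le4+4/\eta.\tag{6}$$
For large $c_1$, the first two hypotheses of Lemma 4 therefore hold, and $1/\Lambda\le s(y)\le\Lambda$ on $(3d/\gamma)\mathbb B$.

To check the third hypothesis, fix a query $y$. The function $\psi(s)=F(sy)-s$ is concave, with $\psi(0)=F(0)$. Consider the final endpoints of the line search.

- If $s_-$ was accepted, then $\psi(s_-)\ge-\eta\psi(0)$. Concavity gives $\psi(s_-/(1+\eta))\ge0$, so $s(y)\ge s_-/(1+\eta)$.
- If $s_+$ was rejected by rule 1, then $s(y)\le(1+\eta)s_+$.
- If $s_+$ was rejected by rule 3, then $\psi(s_+)<\eta\psi(0)$. Concavity gives $\psi\ge\eta\psi(0)$ on $[0,(1-\eta)s(y)]$, so $s(y)\le s_+/(1-\eta)$.

An untested endpoint bounds $s(y)$ directly, and a rejection of the final $s_+$ by rule 2 would have raised an alarm. Thus $|\log\hat q(y)-\log q(y)|\le4\eta$.

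By Lemma 4, some line search ends with $s_-\ge\max F/1.02>1/\Lambda$, so this step was accepted. The point chosen in step 4 therefore satisfies
$$F(a_k-a)\ge\frac{\max F}{1.02}-w\ge\frac{31}{32}\max F .$$
With (6), this gives $D_k\le\omega_f(\tau)+(D_{k-1}+w+\Gamma)/32$. The claim follows, since $w=8\gamma$ in a quiet phase and $w\le8h_k^2$ otherwise.

**Part (a).** By Lemma 3(a), no probe in a quiet phase raises an alarm. Since $w=8\gamma$, (5) gives $F(0)\ge\Gamma-w\ge w/\eta$, so the bounds $1/\Lambda\le s(y)\le\Lambda$ apply.

Suppose the final $s_+$ of a line search was tested and passed rule 1. We have $F(s_-y)\ge-8\gamma$, either because $s_-$ was accepted or because $s_-=1/\Lambda\le s(y)$. Now $s_+$ is a convex combination of $s_-$ and $(1+\eta)s_+$, with weight at most $\gamma/2$ on the latter. Values of $F$ differ by at most 2, so $F(s_+y)\ge-9\gamma$. All points probed for $s_+$ thus have mean at least the floor, and none is abandoned. Hence no line search raises an alarm.

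**Part (b) when $F(0)<w/\eta$.** As just shown, the phase is not quiet. By (5),
$$f_\tau(a)-f_{2\tau}(a)\le2w/\eta .$$
Since $f_\tau(a\pm\tau e_i)\ge f_{2\tau}(a)$, any supergradient $p$ of $f_\tau$ at $a$ satisfies $\|p\|_\infty\le2w/(\eta\tau)=16g/\eta$. If $x_\tau$ maximizes $f_\tau$, it follows that
$$D_{k-1}\le\omega_f(\tau)+\frac{2w}\eta+\frac{16\sqrt d\,g}{\eta}\,\|x_\tau-a\|.\tag{7}$$
In general $\|x_\tau-a\|\le2d$, so $D_{k-1}\le\omega_f(\tau)+\mathrm{poly}\cdot g$.

Under quadratic growth, both $a$ and $x_\tau$ have gap at most $D_{k-1}$, so $\|x_\tau-a\|\le2\sqrt{D_{k-1}/\alpha}$. The AM–GM inequality turns (7) into $D_{k-1}\le2\omega_f(\tau)+\mathrm{poly}\cdot g^2/\alpha$.

Finally, every accepted point has $f_\tau\ge b-w$, and $f_\tau(a)\ge f_{2\tau}(a)$. So (5) gives $D_k\le D_{k-1}+2w+\Gamma$, and the claim follows. ∎

## Appendix G: Proofs of Theorem 3 and Corollary 2

**Theorem 3.** Work on $\mathcal E$ and stop at time $t$. We have $n_k\le16n_{k-1}$, and both $n_1D_0$ and $n_1D_1$ are at most $8m_1$. For a completed phase $k\ge2$, Lemma 5(b) gives
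$$n_kD_k\le\tfrac12n_{k-1}D_{k-1}+2n_k\omega_f(\tau_k)+\mathrm{poly}\cdot(m_k+n_kh_k).$$
Summing within each run and applying Lemma 5(c), we obtain
$$R(t)\le\mathrm{poly}\cdot\Big(C+\sum_{\text{all phases}}m_k+\sum_{\text{completed}}n_k\omega_f(\tau_k)+\sum_{\text{completed}}n_kh_k\Big).$$
Each completed phase contains a full probe, so $\sum_{\text{completed}}n_k\le t$. Each phase that begins has $16^{k-1}\le t$, so $k=O(L)$.

*First sum.* By Lemma 5(a), a run that ends with an alarm in phase $j$ contains more than $m_j$ attacks. Such runs contribute $O(LC)$ in total. The last run contributes $O(L(A+M\sqrt t))$.

*Second sum.* Suppose that $N\ge1$ phases with index $k$ are completed, and let $t_k=Nn_k\le t$. All but one of them lie in distinct runs that end with an alarm, so $(N-1)m_k\le C$. Also $m_k\le A+\sqrt{Mn_k}$. Therefore
$$\tau_k^2=\frac{Nm_k}{t_k}\le\frac{2\bar C+\sqrt{Mt_k}}{t_k}.$$
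For $t'=\lfloor t_k/M\rfloor\ge1$, this implies $\tau_k\le\tau(t',\bar C)$. Hence $t_k\omega_f(\tau_k)\le2M\,W_f(t,\bar C)$. There are $O(L)$ values of $k$.

*Third sum.* This is the sum of $\sqrt{c^{(k)}n_k}$ over the completed phases that are not quiet. It is empty if $C\le A$, and it is at most $\sqrt{Ct}$ by Cauchy–Schwarz. In such phases $n_k\le m_k^2\le(c^{(k)})^2$, so it is also at most $C^{3/2}$. Under quadratic growth the summands become $c^{(k)}/\alpha$, with total at most $C/\alpha$.

The last claim of the theorem follows from (1). ∎

**Corollary 2.** The complement of $\mathcal E$ adds at most 2 to the expected regret. By Theorem 3 and (1), an attack of cost at most $C\le t$ gives, for $t\ge A$,
$$\mathbb E R(t)\le\mathrm{poly}\cdot\big(t^{3/4}+\sqrt{t\max\{A,C\}}\big).$$
For a large enough $P=\mathrm{poly}$, this is at most $t/20$ whenever $C\le t/P$ and $t\ge P(A+1)$. This proves resilience.

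Take $P$ to be an integer, and apply Corollary 1 to the other user with $\beta=1/P$ and $t_0=P(A+1)$. In each listed case $A\le C\le R^*/\kappa$, so
$$W_f(T,C)+C\le\mathrm{poly}\cdot\kappa^{-6}(R^*+1).$$
It remains to apply Theorem 3. In the three cases we have $H=0$, $H\le\sqrt T$ and $H\le C/\alpha$, respectively. ∎

## References

[1] K.-S. Jun, L. Li, Y. Ma, and X. Zhu, "Adversarial attacks on stochastic bandits," *NeurIPS*, 2018.

[2] F. Liu and N. Shroff, "Data poisoning attacks on stochastic bandits," *ICML*, 2019.

[3] G. Liu and L. Lai, "Action-manipulation attacks against stochastic bandits: Attacks and defense," arXiv:2002.08000, 2020.

[4] T. Lykouris, V. Mirrokni, and R. Paes Leme, "Stochastic bandits robust to adversarial corruptions," *STOC*, 2018.

[5] A. Gupta, T. Koren, and K. Talwar, "Better algorithms for stochastic bandits with adversarial corruptions," *COLT*, 2019.

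[6] I. Bogunovic, A. Losalka, A. Krause, and J. Scarlett, "Stochastic linear bandits robust to adversarial attacks," *AISTATS*, 2021.

[7] J. He, D. Zhou, T. Zhang, and Q. Gu, "Nearly optimal algorithms for linear contextual bandits with adversarial corruptions," *NeurIPS*, 2022.

[8] Q. Di and Q. Gu, "Nearly minimax optimal regret for adversarial linear bandits with strong corruptions," arXiv:2610.38243, 2026.

[9] A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti, "Saving stochastic bandits from poisoning attacks via limited data verification," *AAAI*, 2022.

[10] S. Zuo, "Near optimal adversarial attack on stochastic bandits and defenses with smoothed responses," *AISTATS*, 2024.

[11] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM J. Optim.*, 2013.

[12] Z. Cheng, K. Hatano, and E. Takimoto, "Adversarial bandit optimization with globally bounded perturbations to convex losses," arXiv:2606.19891, 2026.

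[13] Q. Wang, S. Chai, and C. Gao, "Adaptive confidence intervals in Efron's Gaussian two-groups model," arXiv:2604.26992, 2026.

[14] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, 2017.

[15] J. Renegar, "'Efficient' subgradient methods for general convex optimization," *SIAM J. Optim.*, 2016.

[16] B. Grimmer, "Radial duality part I: Foundations," *Math. Program.*, 2024.

[17] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Y. T. Lee, A. Sidford, and S. Vempala, "Efficient convex optimization with membership oracles," *COLT*, 2018.

[19] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[20] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

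[21] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[22] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, 1995.

[23] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *J. ACM*, 2004.
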